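\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbQP}{{\bbQ\times\bbP}}
\newcommand{\bbq}{\mathfrak{q}}
\newcommand{\bbf}{\mathfrak{f}}
\newcommand{\bbg}{\mathfrak{g}}
\newcommand{\Lq}{L^\bbq}
\newcommand{\cT}{\mathcal{T}}

\title{On $L^q$ Convergence of the Hamiltonian Monte Carlo\\
by a Sum of Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ghosh, Lu and Nowicki on the $\Lq$
convergence of Hamiltonian Monte Carlo. The one-step variances of the iterates
form a telescoping series, and its finiteness at a single position already
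forces convergence to the target. The argument does not use self-adjointness,
and it gives strong convergence for all $1\le\bbq<\infty$.
\end{abstract}

\noindent\textbf{Keywords:} Hamiltonian Monte Carlo, $\Lq$ spaces, strong
convergence, variance

\section{Introduction}

Hamiltonian Monte Carlo (HMC)~\cite{Duane} samples from a distribution on a
space $\bbQ$ with density proportional to a given function $\bbf$, without
computing $\int_\bbQ\bbf$. A step starts at a position $q\in\bbQ$, draws a
momentum $p\in\bbP$ from an auxiliary density $\bbg$, applies the motion
$H(q,p)=(Q,P)$ with energy $-\log(\bbf(q)\bbg(p))$, and keeps $Q$. Ghosh, Lu and
Nowicki study the algorithm through the iterates of an operator on densities,
\begin{equation}\label{eq:T}
 \cT h(q)=\int_\bbP (h\cdot\bbg)\circ H(q,p)\,dp .
\end{equation}
For self-adjoint $\cT$ they proved convergence to the target in
$L^2$~\cite{GLN2} and in $\Lq$~\cite[Theorem~1]{GLN}, where it is weak for
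$1<\bbq<\infty$ and strong for $\bbq\ge2$. Their proof extracts weak accumulation
points, computes their norms by duality, identifies them through the equality
case of $\|\cT h\|_\bbq\le\|h\|_\bbq$, and ends with uniform convexity.

Other routes are known. A classical Hilbert space computation can replace the
weak compactness; see Remark~\ref{rem:compare}. Without self-adjointness one can
appeal to Doob's theorem on Markov chains~\cite{Doob} and its variants, proved by
coupling in~\cite{KS} and by the theory of positive semigroups in~\cite{GN}. The
recent direct treatment of Forr\'e~\cite{Forre} uses a jointly measurable
minorant of the kernel, an overlap estimate and a renormalized Doeblin
contraction. On the usual state spaces our Proposition~\ref{prop:bounded} can be
deduced from~\cite{KS}, so the contribution of this paper is the proof. It uses
only Jensen's inequality, the Fubini--Tonelli theorem and dominated convergence.

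We start from a standard fact: the loss of squared $L^2$ norm in one step is a
variance. This is noted for HMC in~\cite[proof of Lemma~3.2]{GLNfa}, and it
underlies the method of Poincar\'e inequalities, see e.g.~\cite{ALPW}.
Foguel~\cite{Foguel} used the vanishing of these losses to study weak limits. To
a probabilist they are the mean square increments of a reverse martingale, which
relates our argument to the tail $\sigma$-field approach of~\cite{BF}. The step we
have not seen elsewhere is to sum the losses under the integral sign and then
freeze one position.

\section{Results}

Let $(\bbQ,dq)$ and $(\bbP,dp)$ be $\sigma$-finite measure spaces. As
in~\cite{GLN}, $\bbQ$ is the support of the target, so $\bbf>0$ and
$0<\int_\bbQ\bbf<\infty$, while $\bbg>0$ and $\int_\bbP\bbg=1$. The motion is a
measurable map $H=(Q,P):\bbQP\to\bbQP$ with the following
\textbf{invariance and coverage properties}:
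\begin{itemize}
\item[(I1)] $(\bbf\cdot\bbg)\circ H=\bbf\cdot\bbg$;
\item[(I2)] $\iint_\bbQP A\circ H=\iint_\bbQP A$ whenever $A$ is integrable;
\item[(C)] for almost every $q$, $Q(q,\bbP)=\bbQ$ in the sense of measure: a
 measurable set $B\subset\bbQ$ which contains $Q(q,p)$ for almost every $p$ has
 null complement.
\end{itemize}
The space $\Lq$ consists of the measurable $h:\bbQ\to\Real$ for which
$\|h\|_\bbq^\bbq=\int_\bbQ|h/\bbf|^\bbq\,\bbf$ is finite. Put
$\alpha(h)=\int_\bbQ h/\int_\bbQ\bbf$.

\begin{thm}\label{thm:main}
Suppose that \textup{(I1)}, \textup{(I2)} and \textup{(C)} hold. If
$1\le\bbq<\infty$ and $h\in\Lq$, then $\cT^nh\to\alpha(h)\bbf$ strongly, and
hence also weakly, in $\Lq$.
\end{thm}

\begin{proof}
The operator $\cT$ averages the likelihood $h/\bbf$ and does not increase norms
(Lemma~\ref{lem:K}). Summing variances settles the case of a bounded likelihood
(Proposition~\ref{prop:bounded}), and truncation removes the bound
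(Corollary~\ref{cor:all}).
\end{proof}

\begin{rem}\
\begin{itemize}
\item Theorem~\ref{thm:main} contains \cite[Theorem~1]{GLN}. It also gives strong
 convergence for $1\le\bbq<2$, and it needs neither a self-adjoint $\cT$ nor an
 invertible $H$.
\item In~\cite{GLN} coverage is written as $Q(q,\bbP)=\bbQ$, with null sets of
 momenta left implicit. Property (C) is the sense in which it is used there. It
 follows from plain surjectivity for smooth motions, while for merely measurable
 motions plain surjectivity would make the theorem false. These points are
 checked in Section~\ref{sec:cover}, on which the proof does not depend.
\end{itemize}
\end{rem}

\section{The action of $\cT$ on likelihoods}

Rescaling $\bbf$ changes neither $\cT$ nor $\alpha(h)\bbf$, and it multiplies
each norm by a constant. So let $\int_\bbQ\bbf=1$. Then $d\mu=\bbf\,dq$ and
$d\nu=\bbg\,dp$ are probability measures, and $\|\bbf u\|_\bbq$ is the usual norm
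of $u$ in $\Lq(\mu)$. Define
\[
 Ku(q)=\int_\bbP u(Q(q,p))\,d\nu(p).
\]

\begin{lem}\label{lem:K}
For $1\le\bbq<\infty$ and $h=\bbf u\in\Lq$:
\begin{align}
 \cT h&=\bbf\cdot Ku,\label{eq:avg}\\
 \int_\bbQ Ku\,d\mu&=\int_\bbQ u\,d\mu,\label{eq:int}\\
 \|\cT h\|_\bbq&\le\|h\|_\bbq .\label{eq:norm}
\end{align}
\end{lem}

\begin{proof}
By (I1) we have $(h\cdot\bbg)\circ H(q,p)=u(Q(q,p))\,\bbf(q)\,\bbg(p)$. This
function is integrable, by (I2) applied to $|h|\cdot\bbg$.\\
\eqref{eq:avg}: Integrate the identity over $\bbP$.\\
\eqref{eq:int}: Integrate it over $\bbQP$ and use (I2).\\
\eqref{eq:norm}: Jensen's inequality gives $|Ku|^\bbq\le K(|u|^\bbq)$. Now apply
\eqref{eq:int} to $|u|^\bbq$.
\end{proof}

\section{Limits of the iterates}

\begin{prop}\label{prop:bounded}
If $u$ is bounded and measurable, then $K^nu\to\int_\bbQ u\,d\mu$ almost
everywhere and in $\Lq(\mu)$ for every $1\le\bbq<\infty$.
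\end{prop}

\begin{proof}
The functions $u_n=K^nu$ are defined everywhere and bounded by $\sup|u|$. For
fixed $q$, the function $u_n(Q(q,\cdot))$ has $\nu$-mean $u_{n+1}(q)$, so its
variance is
\begin{equation}\label{eq:var}
 \int_\bbP\bigl(u_n(Q(q,p))-u_{n+1}(q)\bigr)^2d\nu(p)
 =K(u_n^2)(q)-u_{n+1}(q)^2 .
\end{equation}
Integrate in $q$ using \eqref{eq:int}, and sum over $n$:
\begin{equation}\label{eq:sum}
\begin{split}
 &\int_\bbQ\int_\bbP\sum_{n\ge0}\bigl(u_n(Q(q,p))-u_{n+1}(q)\bigr)^2
   \,d\nu(p)\,d\mu(q)\\
 &\qquad=\sum_{n\ge0}\Bigl(\int_\bbQ u_n^2\,d\mu-\int_\bbQ u_{n+1}^2\,d\mu\Bigr)
 \le\int_\bbQ u^2\,d\mu<\infty .
\end{split}
\end{equation}
So we can fix one position $q_0$ at which the inner integral is finite and (C)
holds. Put $c_n=u_{n+1}(q_0)$. The terms of a convergent series tend to zero,
hence $u_n(Q(q_0,p))-c_n\to0$ for almost every $p$. By (C), applied to
$B=\{y:u_n(y)-c_n\to0\}$,
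\[
 u_n-c_n\to0\quad\text{almost everywhere on }\bbQ .
\]
By \eqref{eq:int} and dominated convergence,
$\int u\,d\mu-c_n=\int(u_n-c_n)\,d\mu\to0$. Thus $u_n\to\int u\,d\mu$ almost
everywhere and, by dominated convergence again, in $\Lq(\mu)$.
\end{proof}

\begin{cor}\label{cor:all}
If $1\le\bbq<\infty$ and $h\in\Lq$, then $\|\cT^nh-\alpha(h)\bbf\|_\bbq\to0$.
\end{cor}

\begin{proof}
Let $h_m=h\cdot\mathbf 1_{\{|h|\le m\bbf\}}$. Since $\|\bbf\|_\bbq=1$ and
$|\alpha(h-h_m)|\le\|h-h_m\|_\bbq$, inequality \eqref{eq:norm} gives
\[
 \|\cT^nh-\alpha(h)\bbf\|_\bbq
 \le\|\cT^nh_m-\alpha(h_m)\bbf\|_\bbq+2\|h-h_m\|_\bbq .
\]
For fixed $m$ the first term on the right tends to $0$ as $n\to\infty$, by
\eqref{eq:avg} and Proposition~\ref{prop:bounded}. The second tends to $0$ as
$m\to\infty$, by dominated convergence.
\end{proof}

Theorem~\ref{thm:main} is now proved.

\begin{rem}\label{rem:compare}
The shortest earlier argument we know for self-adjoint $\cT$ is folklore and has
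two stages. The first constructs a limit. The numbers $a_n=\int u_n^2\,d\mu$
decrease, and self-adjointness gives
$\int(u_{2n}-u_{2m})^2d\mu=a_{2n}+a_{2m}-2a_{n+m}\to0$. By completeness the even
iterates have a limit $v$ in $L^2(\mu)$, and $Kv$ has the same norm as $v$. The
second stage shows that $v$ is constant, by writing \eqref{eq:var} for $v$, fixing
a position and using coverage. One then passes to the odd iterates and to other
exponents. The proof of Proposition~\ref{prop:bounded} is the second stage alone,
applied to the whole sequence at once. The first stage, which is also where most
of the work in~\cite{GLN} lies, is not needed.
\end{rem}

\section{The coverage property}\label{sec:cover}

We compare (C) with the formula $Q(q,\bbP)=\bbQ$ of~\cite{GLN}. For the
Hamiltonian motion on $\Real^d\times\Real^d$, part (a) below applies whenever
$\log\bbf$ and $\log\bbg$ have locally Lipschitz gradients. The hypothesis of
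part (b) is the inference drawn from coverage in the proof
of~\cite[Lemma~3.2]{GLN}, through which coverage enters that paper.

\begin{lem}
Fix $q$. The condition in \textup{(C)} holds at $q$ in each of these cases.
\begin{itemize}
\item[\textup{(a)}] $\bbQ$ and $\bbP$ are open subsets of $\Real^d$ with Lebesgue
 measure, or $d$-dimensional Riemannian manifolds with their volumes, and
 $Q(q,\cdot):\bbP\to\bbQ$ is locally Lipschitz and onto.
\item[\textup{(b)}] Every bounded measurable $u\ge0$ for which $u(Q(q,\cdot))$ is
 almost everywhere constant is itself almost everywhere constant, and some set
 $E$ has $0<\mu(E)<1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $B$ be a measurable set which contains $Q(q,p)$ for all $p$ outside a null
set $N$.\\
(a): By surjectivity $\bbQ\setminus B\subset Q(q,N)$. A locally Lipschitz map
between spaces of equal dimension sends null sets to null sets.\\
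(b): The choices $u=\mathbf 1_B$ and $u=\mathbf 1_{B\cup E}$ show that $\mu(B)$
and $\mu(B\cup E)$ lie in $\{0,1\}$. If $\mu(B)=0$, then $\mu(B\cup E)=\mu(E)$,
which is impossible. So $\mu(B)=1$.
\end{proof}

If there is no set $E$ as in (b), then every $h$ is almost everywhere a multiple
of $\bbf$, and the conclusion of Theorem~\ref{thm:main} is trivial. Thus (C) asks
for nothing beyond what is used in~\cite{GLN}.

Finally, null sets cannot be ignored when $H$ is only measurable. Take
$\bbQ=\bbP=\Real/\mathbb Z$ and $\bbf=\bbg=1$. Let $\phi$ be the Cantor function
on the Cantor set and $0$ elsewhere, and put $H(q,p)=(q+\phi(p),p)$. Then $H$ is
a bijection and every map $Q(q,\cdot)$ is onto. But $H$ is the identity almost
everywhere. So (I1) and (I2) hold, $\cT$ is the (self-adjoint) identity operator,
and $\cT^nh=h$ for all $n$.

\end{document}
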